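# Grasping Unknown Objects at Low Friction: Logarithmically Many Plane Probes Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how many touches are needed, as a function of the friction coefficient $\mu$, to find a grasp of positive Ferrari–Canny quality $Q$ on an object of unknown shape. A touch is a noise-free plane probe, which returns an extreme point of the object in a chosen direction. We give a deterministic algorithm that finds such a grasp, with at most six point contacts, on every solid with $C^1$ boundary. It uses $O(\log(1/\mu))$ probes, with a constant independent of the object. On smooth convex bodies whose radii of curvature differ by at most a known factor $\Lambda$, four contacts and $O(\log(\Lambda/\mu))$ probes suffice. We prove that $\Omega(\log(1/\mu))$ probes are necessary, even for $\Lambda=2$, with randomization and with any number of contacts. A power of $1/\mu$ is necessary if the probes are made in a bounded number of batches, or if an antipodal pair of contacts is required. For objects of bounded aspect ratio, we also obtain quality of order $\mu$ with twelve contacts and $O(\log^2(1/\mu))$ probes. Our main tool is a logarithmic search for two opposed vectors in a tangent vector field on the sphere.**

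## I. INTRODUCTION

A common way to synthesize a grasp is to sample contacts and score the resulting candidates with the quality measure $Q$ of Ferrari and Canny [2], [3]. Pokorny and Kragic [1] studied this measure and accelerated the rejection of bad candidates. Their experiments also expose the limits of sampling. The share of stable configurations among their random three-contact grasps fell from 17.8% at $\mu=1$ to 0.09% at $\mu=0.2$. Faster evaluation makes each failure cheaper, but it does not tell us how much searching is needed.

We study that question for a planner that has no model of the object and learns about it only by touch. Unless the contacts are stable without friction, their normal forces must be balanced to within roughly $\mu$. One might therefore expect the effort to grow like a power of $1/\mu$. We show that this is true for sampling and for antipodal grasps, but that adaptive probing with a few more fingers is exponentially cheaper. In the plane probe model of Section II, our contributions are the following:

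- We show how to find two opposed vectors of a piecewise cubic tangent field on the sphere by inspecting logarithmically many grid cells (Theorem 3.3).
- We find a stable grasp with at most six contacts on any solid with $C^1$ boundary, using $O(\log(1/\mu))$ probes. No bound on size, curvature or topology is needed (Theorem 3.4).
- We reduce the number of contacts to four on smooth convex bodies of bounded curvature ratio (Theorem 3.5).
- We obtain $Q=\Omega(\mu)$ with twelve contacts and $O(\log^2(1/\mu))$ probes on objects of bounded aspect ratio (Theorem 3.6).
- We prove a matching $\Omega(\log(1/\mu))$ lower bound for stable grasps, an $\Omega(\mu^{-1/2})$ bound for non-adaptive sampling, and an $\Omega(\mu^{-1/4})$ bound for antipodal pairs (Theorems 3.7 and 3.8).

Section II describes the model and earlier work. Section III contains the algorithms and proofs, and Section IV discusses what remains open.

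## II. BACKGROUND AND RELATED WORK

A contact is a point $c$ on the object together with its inward unit normal $n\in\mathbb S^2$. Its Coulomb friction cone $F(n)$ consists of the forces making an angle of at most $\arctan\mu$ with $n$. We assume $0<\mu\le 1/2$, since increasing the friction preserves stability. A non-zero force within angle $\mu/2$ of $n$ then lies in the interior of $F(n)$.

A force $f$ at $c$ produces the wrench $(f,c\times f)\in\mathbb R^6$. For a grasp $g$ with contacts $(c_i,n_i)$, let

$$S(g)=\mathrm{Conv}\{(f,c_i\times f): f\in F(n_i),\ \langle f,n_i\rangle=1,\ i=1,\dots,m\}.$$

The quality $Q(g)$ is the radius of the largest ball about $0$ in $S(g)$, or zero if there is no such ball. As in [1], we call $g$ *stable* if $Q(g)>0$. This is force closure: admissible forces can produce every wrench. Stability does not depend on the origin or on the unit of length. We write $\mathbb B(r)$ for the closed ball of radius $r$ about the origin.

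### Objects and probes

An *object* is a compact three-dimensional submanifold $K\subset\mathbb R^3$ with $C^1$ boundary. It need not be convex. A *probe* in direction $n\in\mathbb S^2$ returns a point

$$c(n)\in\arg\min_{x\in K}\langle x,n\rangle,$$

with ties resolved arbitrarily. The inward normal at $c(n)$ is $n$. This models a flat sensor advancing until it touches the fixed object. It is also the support mapping used in collision detection [10].

An algorithm knows $\mu$, chooses its probes adaptively, and returns a grasp made of probed contacts. Placing a finger thus counts as a probe. We count only probes, and we work at the contact level, without hand kinematics.

Let $\mathcal K(\Lambda)$ be the class of smooth convex bodies of positive curvature whose largest principal radius of curvature, over the whole surface, is at most $\Lambda$ times the smallest.

### Grasp synthesis and probing

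For known objects, the existence and construction of force closure grasps are classical topics [4]–[7]. These constructions start from a description of the surface. Geometric probing [8], [9] counts the touches needed to reconstruct a polygon or polytope, a number that grows with its complexity. Teichmann and Mishra [11] grasp unknown planar shapes by reactive finger motions. Platt, Fagg and Grupen [12] prove convergence of two-contact grasp controllers on convex objects, and [13] combines tactile exploration with probabilistic grasp quality. We know of no earlier bound that is logarithmic in $1/\mu$ for unknown three-dimensional objects, and of no earlier lower bound in terms of $\mu$.

### Related search methods

The first step of our search adapts the "ellipsoid against hope" idea of Papadimitriou and Roughgarden [14]. In this method, cutting planes find a mixture of points that solves a problem on average, even when a single solution is hard to find. See [15] for a general version. For grasping, every point in the mixture costs fingers, so its support must be made small. Our second step does this by following Fenchel's refinement of Carathéodory's theorem for connected sets [16]. The third step uses tangency to go below Fenchel's bound, and is to our knowledge new.

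The lower bound for antipodal pairs uses the hidden path idea from the study of stationary points [17], [18].

## III. THEORETICAL CONTRIBUTIONS

We use Grünbaum's theorem [19] twice: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

### From equilibrium to stability

We first find a contact that pushes towards a given line.

**Lemma 3.1.** *Given a line $L$, $O(\log(1/\mu))$ probes find a contact $(c,n)$ with $n\perp L$ and the following property. If $p$ is the perpendicular vector from $L$ to $c$, then $\|p\|\ge\frac12\max_{x\in K}\mathrm{dist}(x,L)$, and the angle between $-p$ and $n$ is at most $\mu/4$.*

*Proof.* Let $M$ be the least multiple of $3$ with $M\ge4\pi/\mu$. Take equally spaced unit vectors $\nu_j\perp L$, indexed modulo $M$, and a point $o\in L$. A probe in direction $-\nu_j$ reveals $h_j=\max_{x\in K}\langle x-o,\nu_j\rangle$. The largest of $h_0,h_{M/3},h_{2M/3}$ is at least $\frac12\max_K\mathrm{dist}(\cdot,L)>0$.

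Starting from these three directions, maintain indices $i<j<k$ with $h_j\ge h_i,h_k$. Probe a middle index $l$ of the longer gap. If $h_l>h_j$, keep $l$ and the two ends of that gap. Otherwise, let $l$ replace the outer end of the gap. The longer gap is halved, up to rounding, every two steps, and the middle value never decreases. After $O(\log M)$ probes, $h_j\ge h_{j\pm1}$.

For $c=c(-\nu_j)$ we have $\langle p,\nu_{j\pm1}\rangle\le h_{j\pm1}\le h_j=\langle p,\nu_j\rangle$. Hence $\|p\|\ge h_j$, and $p$ is within angle $\pi/M$ of $\nu_j$. $\square$

We say that contacts are in *strict equilibrium* if there are forces $f_i\in\mathrm{Int}\,F(n_i)$ with total wrench zero. The first part of the next lemma is classical [6], [7].

**Lemma 3.2.** *Contacts in strict equilibrium form a stable grasp if their points are not collinear. If the points span a line $L$, then adding the contact of Lemma 3.1 gives a stable grasp.*

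*Proof.* Arbitrary forces at the given points become admissible when we add a large multiple of the equilibrium forces, and this does not change their total wrench. The grasp therefore produces the linear space $V$ of all wrenches of arbitrary forces at these points. A twist $(a,b)\in\mathbb R^3\times\mathbb R^3$ is orthogonal to $V$ exactly when $a+b\times c_i=0$ for all $i$. For non-collinear points, this gives $V=\mathbb R^6$.

For points spanning $L$, the space $V$ is the hyperplane of wrenches with zero moment about $L$. The added contact lies off $L$, and the interior of its cone contains the force $-p$, which has zero moment about $L$. Small changes of this force give moments of both signs, so every wrench can be produced. $\square$

### A two-point hairy ball theorem

Suppose we pinch the object with the force $n$ at $c(n)$ and the force $-n$ at $c(-n)$. The result is a pure torque,

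$$\tau(n)=\big(c(n)-c(-n)\big)\times n. \tag{1}$$

This is a tangent vector field on $\mathbb S^2$. The hairy ball theorem, which appears in [1] as an obstruction, now provides a grasp: if $c$ is continuous, some pinch is in equilibrium. Theorem 3.8 will show that this pinch is expensive to find. We look instead for two pinches whose torques cancel.

Call two vectors *opposed* if the segment between them contains $0$. Let $\Sigma$ be the surface of the cube $[-1,1]^3$, and divide each face into $N\times N$ equal closed square cells, where $N\ge2$.

**Theorem 3.3.** *Let $T:\Sigma\to\mathbb R^3$ be continuous, with $\langle T(x),x\rangle=0$ for all $x$, and polynomial of degree at most $3$ on each cell. Suppose that opening a cell reveals $T$ on that cell. Then $O(\log N)$ openings suffice to find points $x,x'$ in opened cells for which $T(x)$ and $T(x')$ are opposed.*

*Proof.* We place $0$ in the convex hull of four values of $T$, then three, then two. Note that any two points of $\Sigma$ are joined by a path of $O(N)$ straight *pieces*, each contained in one cell.

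*Step 1: four values.* Let $X$ be the union of the cells opened so far. For a fixed face, consider

$$P=\{b\text{ in the face}:\langle b,T(x)\rangle>0\text{ for all }x\in X\}.$$

This set is convex and shrinks as cells are opened. It contains no point of $X$, as we see by taking $x=b$. We will make $P$ empty while maintaining a convex polygon $\Pi\supseteq P$, initially the whole face. Lengths and areas are measured in cell units.

While $\Pi$ has area greater than $1$, open a cell containing its centroid $y$. If $T(y)=0$, we are done with $x=x'=y$. Otherwise, $T(y)\perp y$ implies that $T(y)$ is not normal to the face. Thus $\langle b,T(y)\rangle\ge0$ defines a half-plane with $y$ on its boundary, and we intersect $\Pi$ with it. By Grünbaum's theorem, this happens $O(\log N)$ times.

Next, suppose that $\Pi$ has horizontal extent $W>1$. The vertical line through the middle of this extent meets $\Pi$ in a chord of some length $\ell$. By convexity, $\ell W/2\le\mathrm{area}(\Pi)\le1$, so three cells cover the chord. After we open them, $P$ misses the line and lies on one side of it. We keep that part of $\Pi$, which halves $W$. We repeat this until $W\le1$, and then do the same vertically. Four cells now cover $\Pi$, and opening them makes $P$ empty.

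Treating all six faces takes $O(\log N)$ openings. Afterwards, no vector has positive inner product with all of the compact set $T(X)$. Hence $0\in\mathrm{Conv}\,T(X)$. Carathéodory's theorem gives $x_1,\dots,x_4\in X$ such that the values $t_i=T(x_i)$ have $0$ in their convex hull.

*Step 2: three values.* Suppose that $0\notin\mathrm{Conv}\{t_1,t_2,t_3\}$, since otherwise this step is finished. Take a path $x(s)$, $s\in[0,1]$, from $x_4$ to $x_1$, and let

$$E=\{s:0\in\mathrm{Conv}\{t_1,t_2,t_3,T(x(s))\}\}.$$

The set $E$ is closed, contains $0$ and does not contain $1$. Testing one parameter costs one opening. Binary search over the endpoints of the pieces finds a piece that starts in $E$ and ends outside $E$. We open its cell.

At the last parameter of this piece that lies in $E$, the origin is not interior to the hull of the four values, because that condition is open. It therefore lies in a supporting plane of the hull. By Carathéodory's theorem in that plane, it lies in the hull of three of the values. We rename these $t_i=T(x_i)$, $i=1,2,3$.

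*Step 3: two values.* Assume that no two of $t_1,t_2,t_3$ are opposed. They then form a triangle with $0$ in its relative interior. Choose $y\in\Sigma$ normal to the plane of this triangle and open a cell containing $y$. By tangency, $T(y)$ lies in the same plane. The cones spanned by the three pairs $t_i,t_j$ cover this plane, so one of them contains $-T(y)$. Order this pair so that $t_i\times t_j$ is a positive multiple of $y$.

Put $p=t_i$ and $q(s)=T(x(s))$, where $x(s)$ is now a path from $x_j$ to $x_i$. Whenever $p\times q(s)\ne0$, let $y(s)\in\Sigma$ be its positive multiple. Define

$$E'=\{s:\ p\times q(s)\neq0\ \text{ and }\ 0\in\mathrm{Conv}\{p,q(s),T(y(s))\}\}.$$

Then $0\in E'$, and $1\notin E'$ because $q(1)=p$. Testing one parameter costs two openings. Binary search finds a piece that starts in $E'$ and ends outside it, and we open its cell.

On this piece, $p\times q(s)$ is a known polynomial curve of degree at most $3$ which is not identically zero. The cones over the cells are defined by sign conditions on $O(N)$ linear forms. Along our curve, each form either vanishes identically or has at most three zeros. These zeros divide the piece into $O(N)$ intervals. In the interior of each interval, $y(s)$ is defined and stays in one closed cell. A second binary search finds such an interval $[s_0,s_1]$ with $s_0\in E'$ and $s_1\notin E'$. We open the corresponding cell.

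The direction of a non-zero polynomial curve has one-sided limits, so $y(s)$ extends continuously to $[s_0,s_1]$. On this interval, the three vectors

$$p,\qquad q(s),\qquad T(y(s))$$

are known, vary continuously, and lie in the plane $y(s)^\perp$. We claim that two of them are opposed for some $s$.

Suppose not. Whenever their hull contains $0$, it is then a non-degenerate triangle with $0$ in its interior relative to $y(s)^\perp$. The set of such parameters is therefore both open and closed in $[s_0,s_1]$. It contains $s_0$, so it contains $s_1$. Two vertices of such a triangle are linearly independent, so $p\times q(s_1)\ne0$. This gives $s_1\in E'$, a contradiction. $\square$

### Six contacts on any object

For a general object, $c$ is discontinuous, so we apply Theorem 3.3 to an interpolated field. Write $\hat x=x/\|x\|$. For $x$ in a cell with corners $v_1,\dots,v_4$ and bilinear interpolation weights $\beta_j(x)$, define

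$$\tilde c(x)=\sum_j\beta_j(x)\,c(\hat v_j),\qquad T(x)=\big(\tilde c(x)-\tilde c(-x)\big)\times x. \tag{2}$$

This field satisfies the hypotheses of Theorem 3.3. Opening a cell takes the eight probes $\pm\hat v_j$, and earlier answers are reused. Radial projection from $\Sigma$ to $\mathbb S^2$ does not increase distances, so

$$\|\hat x-\hat v_j\|\le 3/N. \tag{3}$$

**Algorithm 1** Find a stable grasp with at most six contacts.

1. Set $N=\lceil10/\mu\rceil$ and apply Theorem 3.3 to the field (2), obtaining $x$ and $x'$.
2. For each corner $v$ of the opened cell of $x$, list the force $x$ at $c(\hat v)$ and the force $-x$ at $c(-\hat v)$. Do the same for $x'$.
3. Select an inclusion-minimal subset of the listed forces whose wrenches have $0$ in their convex hull.
4. If the selected contacts are collinear, add the contact of Lemma 3.1 for their line. Return the contacts.

**Theorem 3.4.** *On every object, Algorithm 1 returns a stable grasp with at most six contacts. It uses at most $C\log(1/\mu)$ probes, where $C$ is an absolute constant.*

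*Proof.* The probe count follows from Theorem 3.3 and Lemma 3.1.

Let $\lambda T(x)+(1-\lambda)T(x')=0$ with $\lambda\in[0,1]$. Give the listed forces the weights $\lambda\beta_j(x)$ and $(1-\lambda)\beta_j(x')$. The forces cancel in pairs, and the total torque is zero by (2). The subset in line 3 therefore exists. By minimality, all its members have positive weight. By (3), each force is within angle $5/N\le\mu/2$ of its contact normal. The selected contacts are thus in strict equilibrium.

All listed wrenches lie in $U\times\mathbb R^3$, where $U=\mathrm{span}\{x,x'\}$. This space has dimension at most five, so Carathéodory's theorem shows that at most six wrenches are selected. If their contact points are not collinear, Lemma 3.2 finishes the proof.

The points cannot all coincide. A boundary point has only one normal, and forces interior to a single friction cone cannot sum to zero. Suppose then that the points span a line $o+\mathbb Re$. The selected wrenches lie in

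$$\{(f,o\times f):f\in U\}+\{(0,e\times f):f\in U\},$$

which has dimension at most four. At most five contacts were therefore selected, and Lemma 3.2 gives a stable grasp with at most six. $\square$

Smoothness was used only to exclude coinciding points. Consider any compact set, such as a polyhedron, whose ratio of diameter to minimal width is at most a known $A$, and take the probing direction as the contact normal. If all selected points coincided, two selected forces would be opposite. One point would then be extreme for directions $n_1,n_2$ with $\|n_1+n_2\|\le6/N$. The width in direction $n_1$ would be at most $6\,\mathrm{diam}(K)/N$, which is impossible once $N>6A$. Six contacts and $O(\log(A/\mu))$ probes therefore suffice in this setting too.

### Four contacts on smooth convex bodies

When $c$ is Lipschitz, we can replace the interpolated contacts by true ones. We must check that friction absorbs the resulting error, even when the contacts are nearly collinear.

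**Theorem 3.5.** *Given $\Lambda$, a deterministic algorithm finds a stable grasp with at most four contacts on every $K\in\mathcal K(\Lambda)$, using $O(\log(\Lambda/\mu))$ probes.*

*Proof.* Scale $K$ so that its principal radii lie in $[1,\Lambda]$. By Blaschke's rolling theorem [20], at each boundary point $K$ contains the tangent ball of radius $1$ and lies in the tangent ball of radius $\Lambda$. These inclusions give

$$\langle c(n')-c(n),n\rangle\ \ge\ \max\left\{\frac{\|n-n'\|^2}{2},\ \frac{\|c(n)-c(n')\|^2}{2\Lambda}\right\}. \tag{4}$$

Adding the same inequality with $n$ and $n'$ exchanged, and applying Cauchy–Schwarz, we obtain

$$\|n-n'\|\le\|c(n)-c(n')\|\le\Lambda\|n-n'\|. \tag{5}$$

The field $\tau$ of (1) is hence bounded by $2\Lambda$ and is $4\Lambda$-Lipschitz. It is also even. Set

$$\sigma=\frac{\mu}{8\Lambda},\qquad \kappa=\frac{\sigma^2}{2\Lambda},\qquad \varepsilon=\frac{\mu\sigma\kappa}{8},\qquad N=\left\lceil\frac{6\Lambda}{\varepsilon}\right\rceil,$$

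so that $\log N=O(\log(\Lambda/\mu))$. Apply Theorem 3.3 to (2), put $n=\hat x$ and $n'=\hat x'$, and probe $\pm n,\pm n'$. By (3) and (5), $T(x)/\|x\|$ is within $\varepsilon$ of $\tau(n)$, and likewise for $x'$. There are thus weights $\lambda,\lambda'\ge0$ with sum $1$ such that

$$\|\lambda\tau(n)+\lambda'\tau(n')\|\le\varepsilon. \tag{6}$$

Suppose first that the chord $c(-n)-c(n)$ is within angle $\mu/2$ of $n$, or that the same holds for $n'$. Opposite forces along this chord give a strict equilibrium. We add a third contact by Lemma 3.2 and return the result.

Otherwise, we return all four contacts. Every width of $K$ is at least $2$, so $\|\tau(n)\|$ and $\|\tau(n')\|$ now both exceed $\mu$. Say $\lambda\ge1/2$. From (6), we get $2\Lambda\lambda'\ge\mu/2-\varepsilon\ge\mu/4$, so both weights are at least $\sigma$. We also get $\|\tau(n)-\tau(n')\|\ge\mu-\varepsilon\ge\mu/2$, and hence $\|n\pm n'\|\ge\sigma$. By (5), the four contact points are pairwise at least $\sigma$ apart.

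Take three of them, $c_0,c_1,c_2$, with $c_1c_2$ the longest side of their triangle. By (4), both $c_1$ and $c_2$ lie at height at least $\kappa$ above the tangent plane at $c_0$. So does the foot of the altitude from $c_0$, which lies between them. This altitude is the shortest one. The triangle is therefore non-degenerate and has width at least $\kappa$ in every direction of its plane.

Let $e_i=c_i-c_0$. Given a unit vector $b$, choose a unit vector $d\perp b$ parallel to the triangle. Then

$$\|b\times e_1\|+\|b\times e_2\|\ge|\langle d,e_1\rangle|+|\langle d,e_2\rangle|\ge\kappa .$$

Thus the convex set $\{e_1\times f_1+e_2\times f_2:\|f_i\|\le\varepsilon/\kappa\}$ has support function at least $\varepsilon$ on $\mathbb S^2$, so it contains $\mathbb B(\varepsilon)$.

Now apply the normal forces $\pm\lambda n$ and $\pm\lambda'n'$. Their sum is zero, and their torque is the vector in (6). We can cancel this torque by adding forces $f_1$, $f_2$ and $-f_1-f_2$ at $c_1$, $c_2$ and $c_0$, each of norm at most $2\varepsilon/\kappa=\mu\sigma/4$. Every force remains within angle $\arcsin(\mu/4)\le\mu/2$ of its normal. The contacts are in strict equilibrium and are not collinear, so Lemma 3.2 applies. $\square$

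### A guarantee on the quality

So far we have only required $Q>0$. On the unit ball, every grasp has $Q\le\mu$, because all torque comes from friction. This order can be reached on every object of bounded aspect ratio, at the cost of one more logarithm.

**Theorem 3.6.** *Let $K$ be an object with $\mathbb B(r)\subseteq\mathrm{Conv}(K)\subseteq\mathbb B(1)$, where $r$ is known and torques are taken about the origin. A deterministic algorithm finds a grasp with at most twelve contacts and $Q\ge c_*\mu r$, using $O\big(\log\frac1\mu\,\log\frac1{\mu r}\big)$ probes. Here $c_*>0$ is an absolute constant.*

*Proof.* Put $\gamma=\mu r/4$. We first show that, for any unit twist $u=(a,b)$, one application of Lemma 3.1 finds an admissible wrench $w$ with unit normal force and $\langle w,u\rangle\ge\gamma$.

Let $v(x)=a+b\times x$. The largest value of $\langle w,u\rangle$ available at a contact $(c,n)$ is $\langle n,v(c)\rangle+\mu\|n\times v(c)\|$ [1, Lemma 3.5]. Choose a line $L\ni o$ such that $v(x)=v_0+b\times(x-o)$ with $v_0$ and $b$ parallel to $L$. This is the screw axis, or any line parallel to $a$ if $b=0$. Since $\|v(x)\|^2=\|v_0\|^2+\|b\|^2\mathrm{dist}(x,L)^2$, the contact of Lemma 3.1 satisfies

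$$\|v(c)\|\ge\tfrac12\max_K\|v\|\ge\tfrac12\max_{\mathbb B(r)}\|v\|\ge r/2,\qquad |\langle n,v(c)\rangle|\le\tfrac\mu4\|v(c)\|.$$

The available value is therefore at least $\mu\|v(c)\|/2\ge\gamma$.

Now fix one of the twelve vectors $\omega=\pm\gamma e_j$, where $e_j$ is a coordinate vector of $\mathbb R^6$, and let $\varepsilon=\gamma/(2\sqrt6)$. Given the wrenches $w_1,\dots,w_k$ found so far, let

$$P_k=\{u\in\mathbb R^6:\|u\|\le1,\ \langle w_i-\omega,u\rangle\le0\text{ for }i\le k\}.$$

At the centroid $\bar u$ of $P_k$, find $w_{k+1}$ with $\langle w_{k+1},\bar u\rangle\ge\gamma\|\bar u\|\ge\langle\omega,\bar u\rangle$, using any unit twist if $\bar u=0$. Stop when $\omega$ is within $\varepsilon$ of $\mathrm{Conv}\{w_i\}$.

Until then, Grünbaum's theorem multiplies the volume of $P_k$ by at most $1-1/e$ at each step. Moreover, separation gives a unit vector $u^*$ with $\langle w_i-\omega,u^*\rangle\le-\varepsilon$ for all $i$. As $\|w_i-\omega\|\le3$, the set $P_k$ contains the ball of radius $\varepsilon/6$ about $u^*/2$. We therefore stop after $O(\log(1/\varepsilon))$ steps.

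After all twelve runs, the hull of the wrenches has support function at least $\gamma/\sqrt6-\varepsilon=\varepsilon$ on unit vectors. The quantitative Steinitz theorem [21], applied to grasping in [22], states that if the hull of a set in $\mathbb R^d$ contains the unit ball, then the hull of at most $2d$ of its points contains a concentric ball of radius $c_d>0$ depending only on $d$. Taking $d=6$ completes the proof. $\square$

### Lower bounds for any number of contacts

Our hard objects are small deformations of the unit ball. We use the following standard fact [20]. There is $\varepsilon_0>0$ such that, for every smooth $\varphi:\mathbb S^2\to\mathbb R$ with $\|\varphi\|_{C^2}\le\varepsilon_0$, the function $1+\varphi$ is the support function of a body $K_\varphi\in\mathcal K(2)$ with principal radii in $[2/3,4/3]$. Its point with outward normal $\nu$ is

$$c(-\nu)=(1+\varphi(\nu))\,\nu+\nabla\varphi(\nu). \tag{7}$$

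In both proofs below, we choose $\varphi$ at random and bound the success probability of each deterministic algorithm. Averaging then gives the bound for randomized algorithms.

An algorithm uses $R$ *rounds* if it submits its probes in $R$ batches, each chosen from the answers to earlier batches. Probing sampled directions and searching all subsets of the resulting contacts is one round. Fitting a model to these samples and then placing new contacts is two.

**Theorem 3.7.** *Let $\mu$ be sufficiently small. Suppose that a randomized algorithm makes at most $k$ probes and, on every body in $\mathcal K(2)$, returns a stable grasp with probability at least $1/2$. The grasp may have any number of contacts. Then*

$$k\ge\tfrac16\log_2(1/\mu)-O(1).$$

*If the algorithm uses $R$ rounds, then $k=\Omega(\mu^{-1/(12R-10)})$.*

*Proof.* Choose $b\in\mathbb S^2$ and $\xi\in\mathbb B(1/12)$ uniformly and independently. Fix a smooth function $\psi$ with $\psi(s)=\mathrm{sign}(s)$ for $|s|\ge1$. With $e_i$ the coordinate vectors of $\mathbb R^3$, define

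$$\ell_i(\nu)=\langle b\times\nu,\ e_i+\xi\rangle,\qquad \varphi(\nu)=\rho\sum_{i=1}^3\nu_i\,\psi\big(\ell_i(\nu)/\eta\big),$$

where $\rho=5\mu$ and $\eta=C_0\sqrt\mu$. We have $\|\varphi\|_{C^2}=O(\rho/\eta^2)$, so a large constant $C_0$ ensures $K_\varphi\in\mathcal K(2)$. For small $\mu$, we also have $2\rho\le\eta\le1$.

Call $\nu$ *ordinary* if $|\ell_i(\nu)|>\eta$ for all $i$. Near an ordinary direction, $\varphi=\langle p,\cdot\rangle$ with $p_i=\rho\,\mathrm{sign}\,\ell_i(\nu)$. By (7), the contact is $c=\nu+p$. An ordinary probe thus has only eight possible answers.

We claim that ordinary contacts cannot form a stable grasp. Put $x=b\times\nu$. Then

$$\langle p,x\rangle\ge\rho\sum_i\big(|x_i|-2\|\xi\|\|x\|\big)\ge\rho\|x\|/2.$$

Also $\|x\|>12\eta/13\ge\|p\|$, so $\|b\times c\|\le2\|x\|$. An admissible force with unit normal component has the form $f=-\nu+t$, where $\|t\|\le\mu$. Its moment about $b$ is

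$$\langle f,b\times c\rangle=\langle p,x\rangle+\langle t,b\times c\rangle\ge(\rho/2-2\mu)\|x\|>0 .$$

All wrenches of ordinary contacts therefore lie in one open half-space, which proves the claim.

Fix $\nu$. Given $b$, the variable $\langle x,\xi\rangle$ has density at most $9/\|x\|$. Since $\mathbb E\,\|b\times\nu\|^{-1}=\pi/2$, the probability that $\nu$ is not ordinary is at most $3\cdot18\eta\cdot\pi/2<85\eta$.

A successful algorithm must probe a direction that is not ordinary. Until it does, its decision tree has at most eight branches at each node. The first such direction thus belongs to a fixed set of fewer than $8^k$ directions. We conclude that $85\eta\,8^k\ge1/2$, which is the first bound.

For the second bound, the ordinary answers to a batch are determined by the signs of at most $3k$ quadratic polynomials in $(b,\xi)\in\mathbb R^6$. By Warren's theorem [23], $s$ polynomials of bounded degree in six variables have $O(s^6)$ strict sign patterns. The first non-ordinary batch therefore has all its directions in a fixed set of size at most $(Ck)^{6(R-1)+1}$, with $C$ absolute. Hence $85\eta\,(Ck)^{6R-5}\ge1/2$. $\square$

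### Antipodal pairs are exponentially harder

Two distinct contacts are *antipodal* if each lies in the friction cone placed at the other. This is the usual requirement for a two-finger grasp [6]. An antipodal pair always exists, at the ends of a diameter.

**Theorem 3.8.** *A randomized algorithm that finds an antipodal pair with probability at least $1/2$ on every body in $\mathcal K(2)$ needs $\Omega(\mu^{-1/4})$ probes.*

*Proof.* We take $\varphi$ even, so that it is a function on the projective plane and $c(-n)=-c(n)$. Let $c_1=c(n_1)$ and $c_2=c(n_2)$ be antipodal. Then $\|n_1+n_2\|\le2\mu$. Since $c$ is $2$-Lipschitz and the diameter is at most $4$, both $\|c_1+c_2\|$ and $\|(c_1-c_2)\times n_1\|$ are at most $4\mu$. By (7),

$$\|\nabla\varphi(-n_1)\|=\|c_1\times n_1\|\le4\mu .$$

It therefore suffices to hide all points where the gradient is this small.

*A fixed function.* Start with a smooth function on the projective plane that has three critical points, such as a quadratic form with distinct eigenvalues. Near a regular point, after an affine change of its values, it equals the first coordinate of a chart $(s,t)$ containing $[-4,4]^2$. The complement of the two rectangles $|s|\le4$, $1\le|t|\le4$ is connected. A diffeomorphism supported in this complement can thus move all three critical points into $(-1,1)^2$. We obtain a fixed function $H$ which equals $s$ on both rectangles and has no critical points outside $(-1,1)^2$. Let $\bar H(s,t)$ be its coordinate expression on $[-4,4]^2$, extended by $\bar H=s$ for $|t|>4$.

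*A random tube.* For a large integer $M$, put $\eta=M^{-2}$. Let $\gamma_0=0$, and choose $\gamma_1,\dots,\gamma_M$ independently and uniformly in $[0,1/M]$. Define an even function $\Gamma$ by $\Gamma(2-j/M)=\gamma_j$, interpolating consecutive values with a fixed smooth step. Set $\Gamma=0$ for $|s|\ge2$ and $\Gamma=\gamma_M$ for $|s|\le1$. Then $\Gamma'=O(1)$ and $\Gamma''=O(M)$.

Let $\omega(s)\in[\eta,1]$ be smooth, with first and second derivatives $O(1)$, equal to $\eta$ for $|s|\le2$ and to $1$ for $|s|\ge3$. Define

$$\theta=\frac{t-\Gamma(s)}{\omega(s)},\qquad G(s,t)=\bar H(s,\theta)$$

on $[-4,4]^2$, and $G=H$ elsewhere. The two definitions agree near the boundary of the square. Within the square, $G=s$ outside the *tube* $|\theta|\le1$. The chain rule gives $\|G\|_{C^2}=O(\eta^{-2})$. In the tube, it also gives

$$\partial_2\bar H=\omega\,G_t,\qquad \partial_1\bar H=G_s+(\Gamma'+\theta\omega')\,G_t .$$

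The coefficients on the right are bounded. So $\|\nabla G\|$ is bounded below by a positive constant outside the *core* $|s|\le1$, $|\theta|\le1$.

Take $\varphi=\delta\eta^2G$ and $M=\lfloor\delta'\mu^{-1/4}\rfloor$, choosing first $\delta$ and then $\delta'$ to be small constants. Then $K_\varphi\in\mathcal K(2)$, and $\|\nabla\varphi\|>4\mu$ outside the core. A successful algorithm must probe the core.

*The core is hard to reach.* We use a standard progress argument, as in [24]. Consider a deterministic algorithm with $k<M$ probes. In a modified run, answer probe $i$ as if $G=s$ whenever it falls in the square with $|s|<2-i/M$, and answer it truthfully otherwise. In this run, the position of probe $i$ depends only on $\gamma_1,\dots,\gamma_{i-1}$.

If $|s|<2-i/M$, then $\Gamma(s)$ is a convex combination of at most two of $\gamma_i,\dots,\gamma_M$. Its conditional density is therefore at most $2M$. Such a probe hits the tube with probability at most $4M\eta=4/M$. If no such hit occurs, the modified run equals the true run and misses the core. The success probability is thus at most $4k/M$, so $k\ge M/8$. $\square$

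## IV. CONCLUSION

We have determined the dependence on friction of the number of plane probes needed for a stable grasp. It is $\Theta(\log(1/\mu))$ on all solids with $C^1$ boundary when six contacts are allowed, and on $\mathcal K(\Lambda)$, for fixed $\Lambda\ge2$, when four are allowed. On the same convex bodies, sampling, planning from a sampled model, and searching for an antipodal pair all need a power of $1/\mu$. Additional fingers can therefore reduce the amount of sensing exponentially.

The case of three contacts remains open, since our lower bound for antipodal pairs does not extend to it. We have not optimized the polynomial exponents, and we do not know whether the second logarithm in Theorem 3.6 is necessary. Our results concern exact probes and do not bound running time, and we report no experiments. Incorporating sensor noise and hand kinematics is a natural next step.
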